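# Sensorless Path Following of Small Magnetic Helical Microswimmers: Open-Loop Emulation of Guidance Laws and a Sharp Drift Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a magnetic microswimmer can follow a path without any measurement of its state. We use the rigid-body Stokes dynamics of a transversely magnetized helix, or of a body with generic mobility, in a bounded field produced by three uniform coils and one gradient coil. The swimmer must be sufficiently small relative to the workspace, and unmodeled torques must be sufficiently weak. A random open-loop signal then reproduces, with high probability on a prescribed finite horizon, the closed loop of any bounded Lipschitz guidance law within a speed bound. For the helix this bound is at least a quarter of the step-out speed. Integral action is allowed, because the controller state is stored in the swimmer's attitude. For straight lines we determine the threshold $c^*$ on the size of an unknown drift. Below it, an open-loop signal holds the swimmer near the line for an exponentially long time, with probability exponentially close to one. Above it, no bounded field with bounded gradient can hold a large swarm released together, even with perfect sensing. For the helix, $c^*$ lies between $1/\pi$ and $2/\sqrt5$ times the step-out speed.

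## 1. Introduction

Magnetic helical microswimmers convert the rotation of an applied field into translation, which makes them candidates for drug delivery inside the body. A bounded field can spin a helix only up to its step-out frequency $\Omega_{SO}$. The speed is therefore capped at the *step-out speed* $e_{11}\Omega_{SO}$, where $e_{11}$ is the advance per radian [2, 3].

Mohammadi and Spong [1] steer such a swimmer to a straight line under unknown drift. They use an integral line-of-sight (ILOS) guidance law, projected onto the velocities that step-out allows. Their model assumes that the swimmer rotates in synchrony with the field and stays aligned with its rotation axis. Their controller needs the swimmer's position, and they name localization among the main obstacles in the area. They also list spatial maneuvers, blood flow and groups of swimmers as future directions. A group adds a second obstacle, since its members need different corrections from one set of coils.

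Several swimmers can be steered by one uniform field when their step-out frequencies differ [3, 4, 5], but their positions must be known. Non-uniform fields make the response depend on position. Rahmer *et al.* [6] use them to actuate identical helices selectively, and Morozov and Leshansky [8] study the focusing of a swarm. Nacev *et al.* [7] concentrate ferromagnetic rods by first orienting them and then pushing them with a gradient. We know of no earlier result on how general a feedback law can be imposed in this way, or on the largest drift that can be rejected.

Ensemble control supplies part of the answer. Lie brackets produce polynomial dependence on a parameter [9], and a dense Lie algebra allows diffeomorphisms to be approximated [10]. However, the time these constructions need has no bound uniform in the accuracy. They guarantee no positive speed, and so cannot by themselves oppose a drift.

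In this paper, the slow constructions are used only to select a swimming mode. We build a periodic uniform field under which the attitude has many attracting orbits, with prescribed mean velocities. A gradient pulse sends each swimmer to the orbit appropriate to its position, and the swimmer then stays on that orbit for much longer than the pulse lasts. The orbits are stabilized by a refocusing sequence modeled on the spin echo [11]. Randomization, a familiar tool in robot manipulation [12], handles the unknown initial attitude.

**Contributions of the paper.** The positive results concern sufficiently small swimmers with sufficiently weak unmodeled torques. They cover the standard helix model and all rigid bodies outside a proper algebraic set of mobility tensors. Neither synchrony nor alignment is assumed.

First, Theorem 4.7 emulates every bounded Lipschitz dynamic guidance law of speed at most $\pi c^*/4$, on a finite horizon and with high probability. This includes the saturated ILOS law. Second, Theorem 4.8 shows that $c^*$ is the exact drift threshold for sensorless straight-line following. It is also the threshold for large swarms under full feedback. Third, Proposition 5.1 gives $1/\pi\le c^*\le2/\sqrt5$ for the helix, in units of the step-out speed, and $c^*>0$ for almost every body.

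Section 2 gives the model, and Section 3 states the control problems. Section 4 solves them. Section 5 estimates the threshold, and Section 6 discusses limitations.

**Notation.** We write $\hat a x=a\times x$ and $E_{ij}=e_ie_j^\top$. The closed unit ball of $\mathbb R^3$ is $\mathbb B$. The time-one flow of a vector field $Y$ is $e^Y$. The support function of a compact set $K$ is $\sigma_K(\xi)=\max_{v\in K}\xi\cdot v$.

## 2. Dynamical Model of Rigid Magnetic Microswimmers

Let $p$ be the position and $R\in SO(3)$ the attitude. The columns of $R$ are $n,k,m$, where $m$ is the direction of the permanent magnetic moment. In Stokes flow, a torque $\mathsf t$ in the body frame produces the angular velocity $\Gamma\mathsf t$ and the velocity $\Xi\mathsf t$. Here $\Gamma$ is symmetric and positive definite.

We measure the field $B$ in units of its allowed amplitude, time in units of $1/\Omega_{SO}$, and position in units of the workspace size $L$. For bodies other than helices, $\Omega_{SO}$ and $e_{11}$ are just reference values. With $A=\Gamma\hat e_3$, $C=\Xi\hat e_3$ and $\epsilon=e_{11}/L$, the dynamics are

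$$
\dot R=(RAR^\top B+r)^\wedge R,\qquad \dot p=\epsilon\,(RCR^\top B+d). \tag{1}
$$

We put $V=\|C\|$ and state velocities in the slow time $\tau=\epsilon t$. We assume the following.

**A1)** The field is

$$
B(p,t)=b(t)+g(t)Gp,\qquad |b(t)|+|g(t)|\le1,
$$

where $G$ is a fixed symmetric traceless matrix with $\|G\|=1$. This field is free of curl and divergence. It satisfies $|B|\le1$ in the workspace $\mathcal D=\{p:|Gp|\le1\}$.

**A2)** The drift $d$ and the residual angular velocity $r$ are unknown measurable signals with $|d|\le d^*$ and $|r|\le\varrho$. They may depend on the past of the field and of the state, but not on future random choices of the controller.

**Remark 2.1.** Ambient flow, sinking and gradient pulling enter through $d$. For a fixed shape and a flow varying on the scale $L$, vorticity and gradient forces contribute $O(\epsilon)$ to $r$. Rotation caused by the weight, which [1] neglects, must also fit within $\varrho$.

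The *standard helix*, an axisymmetric model of the type used in [5], has axis $k$ and

$$
\Gamma=\operatorname{diag}(\kappa,1,\kappa),\qquad \Xi=E_{22},\qquad 0<\kappa<1. \tag{2}
$$

Its step-out speed is $1$. Its dynamics are invariant under right multiplication of $R$ by the group $\Sigma=\{I,\operatorname{diag}(-1,-1,1)\}$. For other swimmers we take $\Sigma=\{I\}$. The attitude space is $M=SO(3)/\Sigma$, with its standard metric and normalized volume.

A *signal* is a measurable pair $w=(b,g)$ satisfying A1. It is *uniform* if $g=0$. For $r=0$ and $q=Gp$ frozen, a signal of finite duration defines an attitude map $\Phi_w^q:M\to M$. For a uniform signal $b$ on $[0,T]$ we write this map as $\Phi_b$. Along the solution starting at $R_0$ we put

$$
\Delta_b(R_0)=\int_0^T RCR^\top b\,dt .
$$

For $Q\in SO(3)$ and the reversed signal $\tilde b(t)=-b(T-t)$, equation (1) gives

$$
\begin{aligned}
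\Phi_{Qb}(QR)&=Q\Phi_b(R), & \Delta_{Qb}(QR)&=Q\Delta_b(R),\\
\Phi_{\tilde b}&=\Phi_b^{-1}, & \Delta_{\tilde b}(\Phi_b(R))&=-\Delta_b(R).
\end{aligned} \tag{3}
$$

## 3. Control Problem Formulation and Solution Strategy

Let $\mathcal P=\mathbb R\mathbf e$ be the desired line, with $|\mathbf e|=1$, and let $P=I-\mathbf e\mathbf e^\top$. An *open-loop signal* is a possibly random signal chosen without any knowledge of $p$, $R$, $d$ or $r$. Under a uniform field, two swimmers with the same attitude and disturbances keep their offset forever. Hence the gradient coil cannot be omitted.

**Guidance Emulation Problem.** Given a guidance law $(v,f)$ with internal state $s$, find an open-loop signal under which $p$ stays close to the solution of

$$
\frac{d\bar p}{d\tau}=v(G\bar p,\bar s)+d,\qquad \frac{d\bar s}{d\tau}=f(G\bar p,\bar s),\qquad \bar p(0)=p(0),\quad \bar s(0)=s_0. \tag{4}
$$

If $G$ is invertible, the law may depend arbitrarily on position.

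**Sensorless Line Following Problem.** Find an open-loop signal that makes the cross-track error $|Pp|$ practically converge to zero for all drifts with $|d|\le d^*$.

Both answers involve one constant. Let $\xi$ range over the unit circle of $\mathbf e^\perp$, and define

$$
\varphi(T)=\sup_b\ \frac1{2\pi}\oint\max_{R\in M}\ \xi\cdot\Delta_b(R)\,d\xi,\qquad c^*=\lim_{T\to\infty}\frac{\varphi(T)}T=\inf_{T>0}\frac{\varphi(T)}T. \tag{5}
$$

The supremum is over uniform signals on $[0,T]$. The limit exists and equals the infimum because $\varphi$ is subadditive and $0\le\varphi(T)\le VT$. By (3), $c^*$ does not depend on $\mathbf e$.

To interpret (5), release a swarm at one point with all attitudes and project it along $\mathbf e$. By Cauchy's formula, $2\pi c^*$ is the largest long-run rate at which a uniform field can increase the perimeter of the convex hull of this projection.

For $0\le\theta\le1$ we define the velocity set

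$$
K_\theta=\theta\,\frac{\pi c^*}4\,\mathbb B+(1-\theta)\,c^*P\mathbb B. \tag{6}
$$

Thus $K_0$ is a disc of radius $c^*$ and $K_1$ is a ball of radius $\pi c^*/4$.

**Solution Strategy.**

- **Step 1:** We compute the Lie algebra of the attitude dynamics and deduce that position-dependent attitude maps can be approximated.
- **Step 2:** We construct a periodic uniform signal whose attracting orbits have prescribed velocities in $K_\theta$.
- **Step 3:** We alternate these two kinds of signals to emulate (4).
- **Step 4:** We solve the line following problem for $d^*<c^*$ and show that it has no solution for $d^*>c^*$.

## 4. Sensorless Path Following Problem Solution

### 4.1 Step 1: The Lie algebra of the attitude dynamics

Let $L_i(R)=R\hat e_i$ and $Z_a(R)=\hat aR$ be the left- and right-invariant vector fields. For $b\in\mathbb R^3$, $\beta=R^\top b$ and a matrix $H$, put

$$
X_b^H=\sum_i(H\beta)_iL_i .
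$$

Then $X^I_b=Z_b$, and $X_b:=X_b^A$ is the attitude field produced by $b$.

Let $\mathcal O$ be the algebra of $\Sigma$-invariant polynomials in the entries of $R$. Let $\mathcal V=\sum_i\mathcal O Z_{e_i}$ be the Lie algebra of polynomial vector fields on $M$. The fields $X_b$ generate a rotation-invariant subalgebra $\mathfrak g\subset\mathcal V$. We call the swimmer *regular* if $\mathfrak g=\mathcal V$. Put

$$
\mathcal F=\{f\in\mathcal O:\ fZ_a\in\mathfrak g\text{ for all }a\}.
$$

**Lemma 4.1.** *If $\mathfrak g$ contains all left-invariant fields in $\mathcal V$, then $\mathcal F$ is closed under products.*

**Proof.** Let $T_i=-Z_{e_i}$, so that $[T_1,T_2]=T_3$ and cyclically. Let $\mathcal H$ be the span of the products $h=ff'$ with $f,f'\in\mathcal F$. It is rotation invariant. We have

$$
[fT_1,f'T_2]+[f'T_1,fT_2]=2hT_3+(T_1h)T_2-(T_2h)T_1=(2-\mathcal C)(hT_3),
$$

where $\mathcal C(hT_l)=\sum_i(T_ih)[T_i,T_l]$. The same holds cyclically, so $2-\mathcal C$ maps $\mathcal H\otimes\mathfrak{so}(3)$ into $\mathfrak g$.

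Take an irreducible subspace of $\mathcal H$ of spin $j$, and the spin $J$ component of its product with $\mathfrak{so}(3)$. Expanding the Casimir operator $\sum_i(\operatorname{ad}T_i)^2$ on this component gives

$$
-J(J+1)=-j(j+1)-2+2\mathcal C .
$$

Hence $\mathcal C$ equals $-j$, $1$ or $j+1$ for $J=j+1$, $j$ or $j-1$, respectively. So $2-\mathcal C$ is invertible except when $j=1$ and $J=0$. That component consists of left-invariant fields, which lie in $\mathfrak g$ by hypothesis. ∎

**Proposition 4.2.** *Every standard helix is regular. So is every swimmer whose $\Gamma$ lies outside a certain proper algebraic subset of the symmetric matrices.*

**Proof.** *(i) Fields of degree one.* Let $W=\{H:X_b^H\in\mathfrak g\text{ for all }b\}$. We have $L_i\beta=\beta\times e_i$ and $[L_1,L_2]=L_3$ cyclically. Together with $Hx\times y+x\times Hy=(\operatorname{tr}H\,I-H^\top)(x\times y)$, this gives

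$$
[X_b^H,X_{b'}^H]=X^{\psi(H)}_{b\times b'},\qquad \psi(H)=HH^\top-(\operatorname{tr}H)H+\operatorname{cof}H .
$$

So $W$ is closed under $\psi$ and under the product $H\circ H'=\psi(H+H')-\psi(H)-\psi(H')$. Explicitly, with $\varepsilon$ the alternating symbol,

$$
E_{ij}\circ E_{kl}=\delta_{jl}(E_{ik}+E_{ki})-\delta_{ij}E_{kl}-\delta_{kl}E_{ij}+\sum_{u,v}\varepsilon_{iku}\varepsilon_{jlv}E_{uv}.
$$

For the standard helix, $A=E_{21}-\kappa E_{12}$ and $\psi(A)=\operatorname{diag}(\kappa^2,1,\kappa)$. Therefore

$$
A\circ\psi(A)=(\kappa^2-2\kappa-1)E_{21}+\kappa(\kappa^2+2\kappa-1)E_{12}.
$$

The coefficients of this matrix and of $A$ have determinant $2\kappa(\kappa^2-1)\ne0$. Thus $W$ contains $E_{12}$ and $E_{21}$. It also contains $\psi(E_{12})=E_{11}$, $\psi(E_{21})=E_{22}$ and $E_{12}\circ E_{21}=-E_{33}$.

For the generic statement, test the symmetric matrix $\Gamma=E_{22}-E_{13}-E_{31}$. Then $A=E_{21}+E_{32}$ and $\psi(A)=E_{22}+E_{33}+E_{13}$. Let $\mathcal NH=\psi(A)\circ H+H$. In the coordinates $(E_{21},E_{32},E_{12},E_{23})$, the matrices $A,\mathcal NA,\mathcal N^2A,\mathcal N^3A$ are

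$$
(1,1,0,0),\quad(0,1,-1,1),\quad(2,1,1,1),\quad(0,3,-1,1).
$$

These are independent. Applying $\psi$ to the four coordinate matrices gives all $E_{ii}$. Moreover $E_{21}\circ E_{32}=E_{13}$ and $E_{12}\circ E_{23}=E_{31}$.

So nine fixed $\circ$-words in $A$ are independent at this $\Gamma$. Their determinant is a nonzero polynomial in $\Gamma$. Off its zero set, $W$ contains every matrix.

*(ii) The entries of $m$.* In both cases $\mathfrak g$ contains $\beta_iL_j$ for $i,j\le2$, and $1\in\mathcal F$. We compute

$$
\begin{aligned}
[\beta_1L_1,\beta_2L_1]&=\beta_1\beta_3L_1, & [\beta_1L_1,\beta_1L_2]&=\beta_1\beta_3L_1+\beta_1^2L_3,\\
[\beta_1L_2,\beta_2L_2]&=\beta_2\beta_3L_2, & [\beta_2L_1,\beta_2L_2]&=\beta_2\beta_3L_2+\beta_2^2L_3 .
\end{aligned} \tag{7}
$$

Summing $\beta_1^2L_3$ over $b=e_1,e_2,e_3$ gives $L_3\in\mathfrak g$. Since $|\beta|=|b|$, we get $\beta_3^2L_3\in\mathfrak g$, and then $\beta_3Z_b\in\mathfrak g$.

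Identify vector fields with their angular velocities in the laboratory frame. Then $\beta_3Z_b$ is $(m\cdot b)b$, and $\beta_1L_2-\beta_2L_1$ is $m\times b$. As $b$ varies, these span all linear functions of $m$. Hence the entries of $m$ lie in $\mathcal F$.

In the generic case the same argument applies after a cyclic permutation of the indices. So $\mathfrak g$ contains every $L_i$, and $\mathcal F$ contains every entry of $R$. Lemma 4.1 gives $\mathcal F=\mathcal O$.

*(iii) The standard helix.* Let $S=nk^\top+kn^\top$. The angular velocities $Sb$, $b\times Sb$ and $(b^\top Sb)b$ correspond, respectively, to

$$
\beta_2L_1+\beta_1L_2,\qquad -\beta_1\beta_3L_1+\beta_2\beta_3L_2+(\beta_1^2-\beta_2^2)L_3,\qquad -2[\beta_1L_1,\beta_3Z_b].
$$

All three lie in $\mathfrak g$, by (i), (7) and (ii).

The space of linear maps from traceless symmetric matrices to $\mathbb R^3$ is the sum of three irreducible components, of spins $1$, $2$ and $3$. The first family above spans the spin $1$ component. The second is nonzero and quadratic in $b$, so it spans the spin $2$ component. The third is cubic in $b$, so it has only spins $1$ and $3$. It is not contained in the first family, because its maps have rank one. The three families therefore span everything, and the entries of $S$ lie in $\mathcal F$.

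The algebra $\mathcal O$ is generated by the entries of $m$, $nk^\top$, $nn^\top$ and $kk^\top$. Now $nk^\top=(S-\hat m)/2$, and the last two matrices are products of $nk^\top$ with its transpose. The only left-invariant fields in $\mathcal V$ are the multiples of $L_3$. Lemma 4.1 again gives $\mathcal F=\mathcal O$. ∎

Call a diffeomorphism of $M$ *elementary* if it is a finite composition of flows of smooth vector fields. The next lemma follows the method of [9, 10].

**Lemma 4.3.** *Let the swimmer be regular, and fix $\delta>0$ and an integer $\nu$.*

*(a) For each $Y\in\mathcal V$ there are uniform signals $b_\lambda$, $|\lambda|\le1$, of one common duration, such that $\Phi_{b_\lambda}$ is continuous in $\lambda$ and within $\delta$ of $e^{\lambda Y}$, both in $C^\nu$.*

*(b) Given finitely many disjoint compact sets $O_l\subset\mathbb B$ and elementary maps $\Psi_l$, there is a signal $w$ such that $\Phi_w^q$ is uniformly within $\delta$ of $\Psi_l$ whenever $q\in O_l$.*

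**Proof.** The fields that have property (a) for all $\delta$ and $\nu$ include the $X_b$. They are closed under scalar multiples, sums and brackets. This follows from the Trotter and commutator product formulas, applied to the pairs $(\lambda Y,\lambda Y')$ and $(Y,\lambda Y')$. On a compact manifold these formulas converge in $C^\nu$, uniformly in parameters; see [13] for the calculus of flows. This proves (a).

The same argument, with general signals, applies to the Lie algebra $\tilde{\mathfrak g}$ generated on $\mathbb B\times M$ by the $X_b$ and by $X_q=\sum_iq_iX_{e_i}$. This algebra contains $\mathcal V$, and $[Z_a,X_b]=-X_{a\times b}$. Products of skew matrices span all matrices, so $X_{Hq}\in\tilde{\mathfrak g}$ for every $H$. In particular $q_iX_b\in\tilde{\mathfrak g}$, and further brackets give $q_i\mathcal V\subset\tilde{\mathfrak g}$.

The identity $[q_iZ_a,hX_b]=-q_ihX_{a\times b}$ now shows by induction that $hX_b\in\tilde{\mathfrak g}$ for every polynomial $h(q)$. Hence $h\mathcal V\subset\tilde{\mathfrak g}$.

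Choose smooth functions $\chi_l(q)$ equal to $1$ on $O_l$ and $0$ on the other sets. Replace each factor $e^Y$ of $\Psi_l$ by $e^{\chi_lY}$, and compose over $l$. Each field $\chi_lY$ is a uniform limit of elements of $\tilde{\mathfrak g}$, so Gronwall's inequality gives (b). ∎

### 4.2 Step 2: A periodic signal with prescribed stable velocities

The orbits that come close to the supremum in (5) may be unstable, and they may approach each other exponentially fast. We therefore need exact corrections whose duration stays bounded when points collide.

We use Kergin interpolation [14, 15]. Given nodes $x_0,\dots,x_\nu$ in a Euclidean space, it assigns linearly to each $C^\nu$ function a polynomial of degree at most $\nu$. This polynomial matches the function at every node, and matches its first derivatives at every repeated node. For nodes in a fixed ball, the operator is bounded from $C^\nu$ independently of the nodes. Gass and Stecconi [16] use this uniformity to handle colliding points in a different setting.

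**Lemma 4.4.** *Let the swimmer be regular. For every elementary $\Psi$ and every $N$ there is a time $T(\Psi,N)$ with the following property. For any $N$ points of $M$, some uniform signal of that duration has an attitude map with the same value and derivative as $\Psi$ at each point.*

**Proof.** Regard vector fields as maps $y:M\to\mathbb R^3$, and write $\operatorname{Exp}y$ for the map $R\mapsto\exp(\widehat{y(R)})R$. Let $\nu=2N|\Sigma|-1$. Let $E\subset\mathcal V$ consist of the polynomial maps of degree at most $\nu$.

Extend $y$ from $SO(3)$ to $\mathbb R^{3\times3}$ by a fixed bounded linear operator. Interpolate it at all lifts of the $N$ points, each taken twice, and average over $\Sigma$. This defines a linear map $\mathcal I:C^\nu(M,\mathbb R^3)\to E$ that preserves values and first derivatives at the points. Its norm is at most a constant $c_N$ that does not depend on them.

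Let $Y_1,\dots,Y_l$ be a basis of $E$, and write $y=\sum y_iY_i$ with the Euclidean norm on coefficients. Since $\mathcal V$ is dense in the smooth vector fields, Lemma 4.3(a) gives uniform signals $b(y)$, $|y|\le\rho\le1$, of one duration. Their attitude maps are continuous in $y$ and lie within $\delta$, in $C^\nu$, of

$$
\Psi\circ e^{y_1Y_1}\circ\cdots\circ e^{y_lY_l}.
$$

For small $\rho$ and $\delta$ it follows that

$$
\Psi^{-1}\circ\Phi_{b(y)}=\operatorname{Exp}(y+\zeta_y),\qquad \|\zeta_y\|_{C^\nu}\le c'(\rho^2+\delta),
$$

where $\zeta_y$ is continuous in $y$ and $c'$ depends only on $\Psi$ and $E$.

Choose $\rho$, and then $\delta$, so that $c_Nc'(\rho^2+\delta)\le\rho$. These choices do not involve the points. By Brouwer's theorem, the map $y\mapsto-\mathcal I\zeta_y$ has a fixed point in the ball $|y|\le\rho$. At that point $y+\zeta_y=\zeta_y-\mathcal I\zeta_y$, which vanishes with its first derivatives at the $N$ points. ∎

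**Proposition 4.5.** *Let the swimmer be regular, let $v_1,\dots,v_N\in K_\theta$, and let $\eta>0$. There are a uniform signal $b^\circ$ of some duration $T^\circ$ and distinct points $R_1,\dots,R_N\in M$ such that*

$$
\Phi_{b^\circ}(R_a)=R_a,\qquad \|D\Phi_{b^\circ}(R_a)\|\le\tfrac13,\qquad |\Delta_{b^\circ}(R_a)/T^\circ-v_a|\le\eta .
$$

**Proof.** It suffices to obtain an error $O(\eta)$ with a constant depending only on $V$. Let $F$ be the half turn about $\mathbf e$, so that $I-F=2P$. The map $R\mapsto FR$ is elementary. Let $T_N$ be its time from Lemma 4.4, and fix $T\ge T_N/\eta$.

*Choice of orbits.* By (5), there is a uniform signal $b$ on $[0,T]$ for which the set $\mathsf V=P\Delta_b(M)/T$ has mean support at least $c^*-\eta$ on the unit circle of $\mathbf e^\perp$.

Let $\mu$ be $\theta$ times Haar measure on $SO(3)$, plus $1-\theta$ times Haar measure on the rotations about $\mathbf e$. The mean of $|P\xi|$ over the unit sphere is $\pi/4$. Hence, for unit vectors $\xi$,

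$$
\int\sigma_{Q\mathsf V}(\xi)\,d\mu(Q)\ \ge\ (c^*-\eta)\Big(\theta\frac\pi4+(1-\theta)|P\xi|\Big)\ \ge\ \sigma_{K_\theta}(\xi)-\eta .
$$

Approximate $\mu$ by equally weighted rotations $Q_1,\dots,Q_J$. Then every point of $K_\theta$ is within $2\eta$ of $J^{-1}\sum_jQ_j\operatorname{conv}\mathsf V$. Listing each $Q_j$ many times lets us replace convex combinations by averages of points of $\mathsf V$. So there are $R_{aj}\in M$ with

$$
\Big|\frac1{JT}\sum_jQ_jP\Delta_b(R_{aj})-v_a\Big|<3\eta. \tag{8}
$$

After a small perturbation, $R_{1j},\dots,R_{Nj}$ are distinct for each $j$.

*The echo.* Fix $j$ and apply four signals in turn:

1. the signal $b$;
2. a signal of duration $T_N$ whose map agrees with $F$ to first order at the points $\Phi_b(R_{aj})$;
3. the signal $F\tilde b$;
4. a signal of duration $T_N$ whose map agrees with $F$ to first order at the points $FR_{aj}$.

By (3), the composite map agrees to first order at each $R_{aj}$ with

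$$
F\circ(F\circ\Phi_b^{-1}\circ F)\circ F\circ\Phi_b=\mathrm{id}.
$$

Its displacement is

$$
(I-F)\Delta_b(R_{aj})+O(T_N)=2P\Delta_b(R_{aj})+O(T_N).
$$

So the instability cancels, while the cross-track displacement doubles. Rotate this whole signal by $Q_j$. We obtain a cycle of duration $2T+2T_N$ that fixes each $Q_jR_{aj}$ with identity derivative.

*Assembly.* Since $M$ is connected and three-dimensional, elementary maps act transitively on $N$-tuples of distinct points. By Lemma 4.4 there are transition signals that carry each $Q_jR_{aj}$ exactly to $Q_{j+1}R_{a,j+1}$, with $j$ taken modulo $J$.

Run cycle $1$ a total of $\ell$ times, then the first transition, then cycle $2$ a total of $\ell$ times, and so on. The resulting loop fixes $R_a:=Q_1R_{a1}$. Its derivative there does not depend on $\ell$.

Choose a smooth field $Y$ with $Y(R_a)=0$ and $DY(R_a)=-\lambda I$ for all $a$. Append a signal whose map agrees with $e^Y$ to first order at the $R_a$. For large $\lambda$, independent of $\ell$, the total derivative has norm at most $1/3$.

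As $\ell\to\infty$, the transitions and the final signal take a vanishing share of the time. By (8) and $T_N\le\eta T$, the mean velocity at $R_a$ is then $v_a+O(\eta)$. ∎

We call $b^\circ$, repeated periodically, a *gait*. Small disjoint closed balls $U_a$ around the $R_a$ are mapped by $\Phi_{b^\circ}$ into concentric balls of half the radius. Shrinking them and applying Gronwall's inequality, we obtain the following.

**(G)** If $\varrho$ is small enough, a swimmer that starts a period in $U_a$ ends it in $U_a$. During that period its mean velocity, apart from $d$, is within $2\eta$ of $v_a$.

This holds for every $\epsilon$ and every position, because the gait is uniform.

### 4.3 Step 3: Open-loop emulation of guidance laws

We regard the indices $a$ as labels. The next lemma writes into the attitude a label that depends on position.

**Lemma 4.6.** *Let the swimmer be regular, and fix $d^*$, the balls $U_a$, and $h,\delta>0$. Let $a(\bar q)$ and $a(\bar q,a')$ be arbitrary rules for choosing a label. There are two random signals of a fixed duration $T_0$, each with finitely many outcomes, with the following properties for small $\epsilon$ and $\varrho$ and any $p(0)\in\mathcal D$.*

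- ***Reset.*** *From any attitude, the first signal leads to $U_{a(\bar q)}$.*
- ***Update.*** *From any attitude in $U_{a'}$, the second signal leads to $U_{a(\bar q,a')}$.*

*Each statement holds with probability at least $1-\delta$, for some $\bar q$ with $|\bar q-Gp(0)|\le h$.*

**Proof.** Take an integer $l\ge6/\delta$. Divide $\mathbb R^3$ into cubes of side $h$. Shift the grid by $(ih/l)(1,1,1)$, with $i$ uniform in $\{1,\dots,l\}$. The *core* of a cube is the closed cube left after removing a margin of width $h/(3l)$. A given point misses all cores with probability at most $3/l\le\delta/2$. Let $\bar q$ denote the center of a cube.

For the update, we need for each cube an elementary map sending every $U_{a'}$ into the interior of $U_{a(\bar q,a')}$. Choose an elementary map that sends the centers $R_{a'}$ to distinct points of these targets. Precede it by a flow that shrinks each ball far enough toward its center.

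For the reset, recall that the complement of the cut locus of a point has full volume and is star-shaped in normal coordinates. So there is a compact star-shaped subset $U$ whose interior has volume greater than $1-\delta/4$. A cut-off radial flow shrinks $U$ toward its center. Hence an elementary map sends $U$ into the interior of $U_{a(\bar q)}$.

Precede this map by $R\mapsto QR$, where $Q$ is a Haar-distributed rotation rounded to a fine finite net. For every $R$ we have $QR\in U$ with probability at least $1-\delta/2$.

For each of the finitely many outcomes, Lemma 4.3(b) approximates the chosen maps on the cores that meet $\mathbb B$. Pad the signals with zeros to a common duration $T_0$. The images are compact subsets of the open targets, so there is a positive margin. During the time $T_0$ the position changes by $O(\epsilon)$. By Gronwall's inequality, the true attitude differs from the frozen one by $O(\epsilon+\varrho)$, which is eventually below the margin. ∎

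**Theorem 4.7.** *Consider a regular swimmer under A1 and A2. Let $v:\mathbb R^3\times\mathbb R^l\to K_\theta$ and $f:\mathbb R^3\times\mathbb R^l\to\mathbb R^l$ be bounded and Lipschitz. Fix $s_0$, $d^*$, a horizon $\tau_f$ and $\eta>0$.*

*There are $\epsilon_0,\varrho_0>0$ and, for each $\epsilon\le\epsilon_0$, an open-loop signal with the following property. For every $p(0)\in\mathcal D$, every $R(0)$ and all disturbances with $\varrho\le\varrho_0$, with probability at least $1-\eta$, the solutions of (1) and (4) satisfy*

$$
|p(\tau)-\bar p(\tau)|\le\eta
$$

*for all $\tau\le\tau_f$, up to the first exit of $p$ from $\mathcal D$.*

**Proof.** Fix $h\in(0,1)$. Choose a finite $h$-net of $K_\theta$. Choose also a finite $h^2$-net of the ball of radius $(\|f\|_\infty+1)(\tau_f+3)$ about $s_0$. Write $[\cdot]$ for rounding to the nearest point of the appropriate net.

The labels are the pairs $a=(u,s)$ of net points. Proposition 4.5 gives a gait in which the label $(u,s)$ has velocity within $h$ of $u$. The update rule is

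$$
a\big(\bar q,(u,s)\big)=\big([v(\bar q,s)],\ [s+hf(\bar q,s)]\big). \tag{9}
$$

The reset rule is (9) with $s=s_0$.

The signal consists of rounds. Each round is one signal from Lemma 4.6, drawn independently of the past, followed by $\lfloor(h/\epsilon-T_0)/T^\circ\rfloor$ periods of the gait. The first round uses the reset, and all later rounds use the update. A round lasts $h+o(1)$ in slow time, where $o(1)$ refers to $\epsilon\to0$ with all else fixed.

At most $\tau_f/h+2$ rounds begin before $\tau_f$. By A2, the state at the start of a round is independent of that round's draw. Take $\delta=\eta/(\tau_f/h+2)$. Then, with probability at least $1-\eta$, every reset or update begun in $\mathcal D$ before $\tau_f$ succeeds.

On this event, let $p_i$ and $s_i$ be the position and stored state at the start $\tau_i$ of round $i$. The $s_i$ remain in the ball chosen above. By (G) and (9), until $p$ leaves $\mathcal D$,

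$$
\begin{aligned}
p_{i+1}&=p_i+h\,v(Gp_i,s_i)+\int_{\tau_i}^{\tau_{i+1}}d\,d\tau+O(h^2)+o(1),\\
s_{i+1}&=s_i+h\,f(Gp_i,s_i)+O(h^2).
\end{aligned}
$$

The constants in $O(h^2)$ depend only on the law, $V$ and $d^*$. The solution of (4) satisfies the same recursion, with errors $O(h^2)+o(1)$. The discrete Gronwall inequality gives $|p-\bar p|\le O(h)+o(1)$ at the times $\tau_i$. Between these times both curves move by $O(h)$.

Choose $h$ small, then construct the signals, and finally choose $\epsilon_0$ and $\varrho_0$. ∎

As an example, let $y=\mathbf e_\perp\cdot p$ be a cross-track coordinate. The ILOS law of [1] is

$$
v=\operatorname{sat}\!\big(\alpha_d[\Delta_{\rm LOS}\mathbf e-(y+\sigma_0s)\mathbf e_\perp]\big),\qquad 
f=-k_ds+\frac{\Delta_{\rm LOS}\,y}{(y+\sigma_0s)^2+\Delta_{\rm LOS}^2}.
$$

Here we take $\operatorname{sat}$ to be the projection onto $K_1$. For bounded $y$ the state $s$ stays bounded, so $f$ can be cut off. Theorem 4.7 then applies whenever $y$ is a linear function of $Gp$.

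The signal does not depend on the swimmer's state. Thus every member of a swarm runs its own copy of the ILOS law, with its own integrator.

### 4.4 Step 4: The drift threshold

Let $G$ be a quadrupole about the line. That is, $G\mathbf e=0$ and $G$ has eigenvalues $\pm1$ on $\mathbf e^\perp$. Then $G^2=P$, and $\mathcal D$ is the tube of radius one around $\mathcal P$.

**Theorem 4.8.**

*(a) Consider a regular swimmer under A1 and A2, with $d^*<c^*$. Choose $\theta$ such that $c:=(1-\theta)c^*>d^*$, and let $0<\eta<1/2$. There are an open-loop signal and constants $\gamma,\epsilon_0,\varrho_0>0$ with the following property.*

*Let $\epsilon\le\epsilon_0$, $\varrho\le\varrho_0$ and $|Pp(0)|\le1-\eta$. For any initial attitude and disturbances, with probability at least $1-e^{-\gamma/\epsilon}$, we have for all $\tau\le e^{\gamma/\epsilon}$*

$$
|Pp(\tau)|\le\max\Big\{0,\ |Pp(0)|-\frac{c-d^*}2\,\tau\Big\}+\eta,
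$$

$$
\Big|\mathbf e\cdot\Big(p(\tau)-p(0)-\int_0^\tau d\Big)-\frac{\theta\pi c^*}4\,\tau\Big|\le\eta(1+\tau).
$$

*(b) Consider any swimmer, and let $d^*>c^*$ and $\Lambda>0$. There are $\eta,\epsilon_0>0$ and constant drifts $d_1,\dots,d_N$ of norm $d^*$ with the following property.*

*Let $\epsilon\le\epsilon_0$ and $r=0$. Let $N$ copies of the swimmer start within $\eta$ of a point $p_*\in\mathcal P$, with any attitudes, and let copy $i$ be subject to $d_i$. Let $B(p,t)$ be any field that is measurable in $t$ and, on the unit ball about $p_*$, is bounded by $1$ and $\Lambda$-Lipschitz in $p$. Then some copy has $|Pp|>\eta$ within one unit of slow time.*

**Proof.** (a) Use the saturated line-of-sight law

$$
v=\frac{\theta\pi c^*}4\,\mathbf e-c\,\frac{Pp}{\max\{|Pp|,\eta/2\}}.
$$

It is a Lipschitz function of $Gp$ with values in $K_\theta$.

Fix a small $h$. As labels take an $h$-net of $K_\theta$, with a gait of accuracy $h$. Every round now begins with a reset, with rule $[v(\bar q)]$ and $\delta=h$. It continues with a fixed number of gait periods, so large that the round duration $T_r$ satisfies $T_0\le hT_r$. This signal does not depend on $\epsilon$.

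Compare the swimming displacement in a round with $\int v\,d\tau$. For small $\epsilon$, the difference is $O(h\epsilon T_r)$ if the reset succeeds, and $O(\epsilon T_r)$ in any case. Given the past, a reset fails with probability at most $h$. We count no failures after the swimmer leaves $\mathcal D$.

A window $[j,j+1]$ of slow time meets $n_j$ rounds, where $0\le n_j-1/(\epsilon T_r)\le2$. By the Hoeffding–Azuma inequality [17], more than $2hn_j$ of them fail with probability at most $e^{-2h^2n_j}$. Put $\gamma=h^2/(2T_r)$ and take a union bound over the windows with $j\le e^{\gamma/\epsilon}$. For small $\epsilon$, with probability at least $1-e^{-\gamma/\epsilon}$,

$$
\Big|p(\tau)-p(j)-\int_j^\tau(v+d)\Big|=O(h),\qquad j\le\tau\le j+1, \tag{10}
$$

on all these windows, until $p$ leaves $\mathcal D$. The constant depends only on the law, $V$ and $d^*$.

Let $\bar p$ solve $d\bar p/d\tau=v(G\bar p)+d$ with $\bar p(j)=p(j)$. By (10) and Gronwall's inequality, $|p-\bar p|\le\eta'$ on the window, where $\eta'=O(h)$. Choose $h$ so that $\eta'\le\min\{\eta/8,(c-d^*)/2\}$.

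While $|P\bar p|\ge\eta/2$, it decreases at rate at least $c-d^*$. Hence, for $0\le t\le1$,

$$
|Pp(j+t)|\le\max\{\eta/2,\ |Pp(j)|-(c-d^*)t\}+\eta'.
$$

Put $\phi(\tau)=\max\{\eta/2,\ |Pp(0)|-(c-d^*)\tau/2\}$. Induction gives $|Pp(j)|\le\phi(j)+\eta'$, and then $|Pp(\tau)|\le\phi(\tau)+2\eta'$. This is less than $1$, so the swimmer does not leave $\mathcal D$, and the first estimate follows. Summing the $\mathbf e$-components of (10) gives the second, for small $h$.

(b) Put $\chi=(d^*-c^*)/4$, and choose $T$ with $\varphi(T)\le(c^*+\chi)T$. Take $N>\pi V/\chi$ equally spaced unit vectors $\xi_i\perp\mathbf e$, and let $d_i=-d^*\xi_i$.

The function $\xi\mapsto\max_R\xi\cdot\Delta_b(R)$ is $VT$-Lipschitz. Therefore, for all uniform signals $b$ on $[0,T]$ and all attitudes $R_i$,

$$
\frac1N\sum_i\xi_i\cdot\Delta_b(R_i)\le(c^*+2\chi)T. \tag{11}
$$

Let $\rho=\eta+(V+d^*)\tau_0<1$, with $\tau_0\le1$. During the slow time $\tau_0$, all copies stay within $\rho$ of $p_*$. So each sees the common signal $b(t)=B(p_*,t)$ up to an error $\Lambda\rho$.

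Consider any interval of fast duration $T$. By Gronwall's inequality, the swimming displacement of copy $i$ is within $\epsilon Tc''\rho$ of $\epsilon\Delta_b(R_i)$. Here $R_i$ is its attitude at the start of the interval, and $c''$ depends only on $T$, $\Lambda$ and the swimmer. Choose $\tau_0$, and then $\eta<\chi\tau_0/4$, so that $c''\rho\le\chi$.

By (11), the quantity $\mathcal E=N^{-1}\sum_i\xi_i\cdot p_i$ decreases by at least $\epsilon T\chi$ on each such interval. If $\epsilon T\le\tau_0$, it decreases by at least $\chi\tau_0/2>2\eta$ within the slow time $\tau_0$. But $|\mathcal E|\le\eta$ as long as every copy has $|Pp|\le\eta$. ∎

**Remark 4.9.** Part (b) is a converse in two senses.

For one swimmer under an open-loop signal, let the drift switch to $d_i$ at any chosen time. The $N$ possible futures start from a common state and see the same field. So, for some $i$, the swimmer is outside the $\eta$-tube at some moment of the next unit of slow time with probability at least $1/N$. Thus (a) is false for $d^*>c^*$, even if more coils are added.

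For a swarm released together, the field in (b) may be chosen with full knowledge of all states and drifts. Part (a) needs no such knowledge and applies to every member. Sensing therefore does not raise the drift threshold of arbitrarily large swarms.

## 5. Estimates of the Threshold

**Proposition 5.1.** *For every standard helix, $1/\pi\le c^*\le2/\sqrt5$. In particular, $K_1$ has radius at least $1/4$. For a general swimmer, if $e_3$ is not an eigenvector of $\Gamma$, then $c^*>0$ for all $\Xi$ outside a hyperplane.*

**Proof.** Suppose two orbits under one uniform signal have long-run mean velocities $u_1$ and $u_2$. By (3) we may assume $u_1-u_2\perp\mathbf e$. Averaging $\max\{\xi\cdot u_1,\xi\cdot u_2\}$ over the circle gives

$$
c^*\ge|u_1-u_2|/\pi. \tag{12}
$$

*Lower bound for the helix.* Put $\alpha=n\cdot b$. By (2), the angular velocity is $\alpha k-\kappa(k\cdot b)n$ and the swimming velocity is $\alpha k$.

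Let a unit field rotate at unit frequency about a unit vector $z$ perpendicular to it. One orbit has $k=z$ and $n=b$, and swims with velocity $z$. Any orbit starting with $n=z$ keeps $n=z$ and $\alpha=0$, so it tumbles in place. Now (12) gives $c^*\ge1/\pi$. A similar blocking of one swimmer by its orientation was observed numerically in [5].

*Upper bound for the helix.* Consider two orbits under any uniform signal. Their velocities are $u_i=m_i\times\alpha_in_i$, and $\dot m_i=\alpha_in_i+\kappa(k_i\cdot b)k_i$. Hence

$$
u_1-u_2-\frac d{dt}(m_1\times m_2)=m_1\times(\alpha_1n_1-\dot m_2)-m_2\times(\alpha_2n_2-\dot m_1).
$$

Both $\alpha_in_i$ and $\dot m_i$ lie within $\sqrt{1-\alpha_i^2}$ of $b$. So the right side has norm at most $2\sum_i\sqrt{1-\alpha_i^2}$. Also $|u_1-u_2|\le|\alpha_1|+|\alpha_2|$. Combining these bounds with weights $1/5$ and $4/5$ gives

$$
\Big|u_1-u_2-\frac15\frac d{dt}(m_1\times m_2)\Big|\le\sum_{i=1}^2\Big(\frac45|\alpha_i|+\frac25\sqrt{1-\alpha_i^2}\Big)\le\frac4{\sqrt5}.
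$$

Thus $\Delta_b(M)$ has diameter at most $4T/\sqrt5+2/5$. The mean support of a set is at most half its diameter, so $c^*\le2/\sqrt5$.

*General swimmers.* Consider the open half circle of unit vectors $\zeta$ with $\zeta\perp\Gamma^{-1}e_3$ and $\zeta\cdot e_3>0$. Fix $H_0>\|\Gamma^{-1}\|$, and put

$$
\beta(\zeta)=(\Gamma^{-1}\zeta)\times e_3+\lambda(\zeta)e_3,
$$

where $\lambda(\zeta)$ is determined by $\beta\cdot\zeta=H_0$. Then $A\beta=\zeta$, and $|\beta|\to\infty$ at both ends of the half circle. So two points $\zeta_1\ne\pm\zeta_2$ have the same value of $|\beta|$.

Choose attitudes $R_i$ that map the pairs $(\zeta_i,\beta(\zeta_i))$ to one common pair $(z,b_0)$. Put $\omega=1/|b_0|$. Then $e^{\omega t\hat z}R_i$ are two orbits under the unit field $\omega e^{\omega t\hat z}b_0$. Their mean velocities are $\omega(\zeta_i^\top\Xi\Gamma^{-1}\zeta_i)z$. These differ unless $\Xi$ satisfies one nontrivial linear equation, and (12) applies. ∎

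## 6. Concluding Remarks and Future Research Directions

A sufficiently small rigid swimmer can carry out a feedback guidance law, including its integral action, under a field chosen in advance. The gradient selects a mode according to position, and the attitude stores that mode. For the standard helix, the guaranteed speed is a quarter of the step-out speed, whatever the law and the required accuracy. For straight lines, the drift threshold is exactly $c^*$.

These are existence results. We do not estimate $\epsilon_0$, $\varrho_0$ or the length of the signals, and the tolerances produced by the proofs may be far too small for present devices. Thermal noise is not modeled. Interactions between swimmers are covered only insofar as they fit within A2.

Several questions remain open. The constant $c^*$ has a variational formula but no closed form here, and the case $d^*=c^*$ is undecided. The best radius for the ball in Theorem 4.7 lies between $\pi c^*/4$ and $c^*$, where the upper bound follows from Theorem 4.8(b). The most useful next step would be to find short gaits with large basins, for example by numerical optimal control.
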